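\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Spectral density of dense random graphs:\\ sharp limits on the number of parameters in model fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random graph model can be fitted by minimizing an $\ell_1$ distance between the observed eigenvalue distribution and the limiting one. De Siqueira Santos, Fujita and Matias proved consistency of this method for a fixed model. We ask how many parameters it can carry. We consider all dense (graphon) models whose connection probabilities lie in a fixed compact subinterval of $(0,1)$. The answer depends on the ratio between the largest and the smallest edge variance that the interval allows. Suppose the limiting distribution function is known up to an $\ell_1$ error $\varepsilon$. The largest number of parameters that can be recovered uniformly has order $\log(1/\varepsilon)$ if the ratio is below $2$, order $\log^2(1/\varepsilon)$ if it equals $2$, and order $\varepsilon^{-1/2}$ if it exceeds $2$. The upper bounds hold for every continuous parametrization by a cube, and block models attain them. No graph with $n$ vertices achieves $\varepsilon=o(1/n)$, so guarantees that rest on this error cover at most $O(\log n)$, $O(\log^2 n)$ and $O(\sqrt n)$ parameters, respectively. Conversely, we construct block models on $n$ vertices, with order $\log n$, $\log^2 n$ and $\sqrt n/\log^2 n$ parameters, in which an $\ell_1$ estimator is consistent.

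\medskip\noindent
\emph{Keywords:} random graphs, spectral density, model fitting, block model, lower bounds.
\end{abstract}

\section{Introduction}

Most estimators for random graphs are designed for one model at a time. Takahashi et al.\ \cite{takahashi} proposed a method that applies to any model: compare the spectral density of the observed network with that of the model, and keep the closest parameter. De Siqueira Santos, Fujita and Matias \cite{source} gave it a theoretical basis. They proved that two $\ell_1$ versions of the method are consistent when the limiting spectral distribution is a continuous and injective function of a parameter in a compact set. Their theorems allow any fixed dimension, while their experiments fit one or two parameters. A block model with $M$ blocks, however, has $M(M+1)/2$ connection probabilities. It is therefore natural to ask how fast the dimension may grow with the size of the graph.

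For dense graphs, the passage from the model to the spectral density is well understood. The limit solves a quadratic vector equation in the edge variances \cite{avrachenkov,zhu}. Ajanki, Erd\H{o}s and Kr\"uger \cite{aek} proved that, when the solution is bounded, the density is $1/3$-H\"older and is analytic wherever it is positive. Biane \cite{biane} had obtained similar properties for free convolutions with the semicircle law. These results do not say how much information the density can hold. The closest general bound we know is that two distributions on $[-1,1]$ with $k$ common moments have distribution functions at $\ell_1$ distance $O(1/k)$, which is optimal for arbitrary distributions \cite{kong}. The recent lower bounds for graph spectral densities in \cite{jin,peng} concern a different task, namely computing the density from random walks.

In this work, we determine the order of the number of parameters that the limiting spectral density can resolve. Let the connection probabilities range over a compact interval $I\subset(0,1)$ of positive length, and let $a$ and $b$ be the minimum and maximum of $p(1-p)$ on $I$. We prove the following.
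\begin{enumerate}
\item Every graphon model continuously parametrized by $[-1,1]^d$ contains two parameters that lie at opposite ends of half of the coordinates, but whose limiting distribution functions are at $\ell_1$ distance at most
\[
Ce^{-cd}\ \text{ if } b<2a,\qquad Ce^{-c\sqrt d}\ \text{ if } b=2a,\qquad Cd^{-2}\ \text{ if } b>2a .
\]
\item Block models attain each of the three bounds, up to the values of $c$ and $C$.
\item In these block models, the estimators of \cite{source} are consistent on graphs with $n$ vertices for $d$ of order $\log n$, $\log^2 n$ and $\sqrt n/\log^2 n$, respectively. We use the distribution function in the first two cases and the Cauchy kernel in the third.
\end{enumerate}
For example, the interval $I=[0.15,0.85]$ supports only logarithmically many parameters, whatever the model, while $I=[0.14,0.86]$ supports almost $\sqrt n$.

The ratio $2$ is a known threshold for vertices of atypically large degree or variance to create spectrum outside the bulk; see \cite{adk} and the two-block example in \cite[Section 11.2.1]{aek}. Our block models extend that example to many blocks. The main step in the other direction is to show that, below this ratio, the spectral density of \emph{every} graphon is determined to exponential accuracy by its first moments. The use of the Borsuk--Ulam theorem comes from the theory of nonlinear widths \cite{devore}. Deducing instability from the small size of the set of possible data follows the idea of Mandache \cite{mandache}.

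Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:density} establishes properties of the limiting spectral density, and Section~\ref{sec:fitting} describes the fitting problem. We prove the three results in Sections~\ref{sec:limits}, \ref{sec:blocks} and \ref{sec:convergence}; see Theorems~\ref{th:twins}, \ref{th:sharp} and \ref{th:graphs}. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusions} concludes.

\section{Notation and definitions}
\label{sec:notation}

The interval $I$ is fixed, so that $0<a<b\le1/4$. The letters $c$ and $C$ denote positive constants that depend only on $I$ and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. For a function $f$ on $[0,1]$, we put $\av f=\int_0^1f$.

Let $\G$ be a graph with $n$ vertices and adjacency matrix $\mathbf A$. Its empirical spectral distribution (ESD) $\mu^\G$ is the uniform distribution on the eigenvalues of $\mathbf A/\sqrt n$, and $F^\G$ is the corresponding cumulative distribution function (CDF).

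The Stieltjes transform of a probability measure $\mu$ is $s(z)=\int(x-z)^{-1}d\mu(x)$, for $z$ in the upper half-plane $\C^+$. We always write $\eta=\Im z$. Note that $|s'(z)|\le\Im s(z)/\eta\le\eta^{-2}$. If $K_\eta(x)=\eta/(\pi(x^2+\eta^2))$ is the Cauchy kernel, then $K_\eta*\mu(x)=\pi^{-1}\Im s(x+i\eta)$.

Let $\mu$ and $\tilde\mu$ be supported in $[-L,L]$, with CDFs $F,\tilde F$ and Stieltjes transforms $s,\tilde s$. Integration by parts gives
\begin{equation}\label{eq:parts}
s(z)-\tilde s(z)=\int\frac{F(x)-\tilde F(x)}{(x-z)^2}\,dx .
\end{equation}
In the other direction, for $0<\eta\le1/2$ and a constant $C_L$ depending only on $L$,
\begin{equation}\label{eq:smooth}
\|F-\tilde F\|_1\le C_L\Big(\eta\log(1/\eta)+\sup_{|x|\le2L}|s(x+i\eta)-\tilde s(x+i\eta)|\Big).
\end{equation}
Indeed, $\|F-\tilde F\|_1$ is the supremum of $\int f\,d(\mu-\tilde\mu)$ over $1$-Lipschitz functions $f$ supported in $[-2L,2L]$. Replacing such an $f$ by $K_\eta*f$ changes it by at most $C_L\eta\log(1/\eta)$, and turns the integral into $\pi^{-1}\int f(x)\Im(s-\tilde s)(x+i\eta)\,dx$.

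A \emph{graphon} is here a symmetric measurable function $W:[0,1]^2\to I$. Its \emph{variance profile} is $S=W(1-W)$, which takes values in $[a,b]$. We identify a kernel with its integral operator. A \emph{block model} is a graphon that is constant on the rectangles of a finite partition of $[0,1]$ into intervals. If the lengths of the intervals are multiples of $1/n$, we call it a block model \emph{on $n$ vertices}. As in \cite{source}, the vertices are then divided into groups with these proportions, and distinct vertices are joined independently with the probabilities given by $W$.

\section{Dense random graph models' spectral density}
\label{sec:density}

In this section, we recall the equation for the limiting ESD. We then prove three estimates that are uniform over all graphons.

\subsection{The limiting distribution}

\begin{proposition}[Theorem 2.1 from \cite{aek}]\label{prop:qve}
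Let $S$ be a symmetric measurable kernel with $0\le S\le1/4$. For each $z\in\C^+$, the equation
\begin{equation}\label{eq:qve}
-1/m=z+Sm
\end{equation}
has a unique bounded solution $m=(m_x)_{x\in[0,1]}$ with values in $\C^+$. Each $z\mapsto m_x(z)$ is the Stieltjes transform of a symmetric probability measure on $[-1,1]$.
\end{proposition}

Let $\mu[S]$ be the measure with Stieltjes transform $s=\av m$. For $S=W(1-W)$ we denote it by $\mu_W$, and its CDF by $F_W$. This is the limiting ESD of the random graphs generated by $W$ \cite{zhu}. Lemma~\ref{lem:rate} below gives the quantitative version that we need.

Expanding \eqref{eq:qve} at infinity shows that
\begin{equation}\label{eq:moments}
\int x^{2k}d\mu[S]=\av{\beta_k},\qquad\text{where }\ \beta_0=1,\quad\beta_{k+1}=\sum_{i+j=k}\beta_i\cdot(S\beta_j).
\end{equation}
In particular, $S\mapsto\mu[S]$ is continuous from $L^1$ to the weak topology.

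\subsection{The semicircular component}

Let $W$ be a graphon. Taking imaginary parts in \eqref{eq:qve} gives
\begin{equation}\label{eq:im}
\Im m=|m|^2(\eta+S\Im m).
\end{equation}
The right-hand side is at least $a|m|^2\av{\Im m}$. Integrating, we obtain
\begin{equation}\label{eq:L2}
\av{|m|^2}\le1/a,\qquad |s|\le a^{-1/2}.
\end{equation}

We now remove the constant part of the variance. Set
\[
E=S-a,\qquad\nu=\mu[E],\qquad\omega(z)=z+as(z),
\]
and let $s_\nu$ be the Stieltjes transform of $\nu$. Equation \eqref{eq:qve} reads $-1/m=\omega+Em$. By uniqueness, $m(z)$ is the solution for the kernel $E$ at the point $\omega(z)$. Conversely, the solution for $E$ at $\zeta\in\C^+$ solves the equation for $S$ at $\zeta-as_\nu(\zeta)$. Hence
\begin{equation}\label{eq:sub}
s(z)=s_\nu(\omega(z)),\qquad s(\zeta-as_\nu(\zeta))=s_\nu(\zeta)\quad\text{whenever }\zeta-as_\nu(\zeta)\in\C^+.
\end{equation}
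This is Biane's subordination \cite{biane} for the free convolution of $\nu$ with the semicircle law of variance $a$.

\begin{lemma}\label{lem:bv}
For $0<\eta\le1$,
\[
\int_\R|\Re s'(x+i\eta)|\,dx\le C,\qquad\int_{-3}^3|s'(x+i\eta)|\,dx\le C\log(2/\eta).
\]
\end{lemma}

\begin{proof}
We have $|s_\nu'(\omega)|\le\Im s/\Im\omega<1/a$. Thus $\omega'=1/(1-as_\nu'(\omega))$ has real part at least $1/2$, which means that $\Re s'\ge-1/(2a)$. Also $|s'(x+i\eta)|\le(|x|-1)^{-2}$ for $|x|\ge2$. So the negative part of $\Re s'(\cdot+i\eta)$ has integral at most $C$. Since $\int_\R s'(x+i\eta)\,dx=0$, the first bound follows.

The function $f=s'(\cdot+i\eta/2)$ is analytic on the closed upper half-plane and is $O(|z|^{-2})$ at infinity. Therefore $f(z)=(\pi i)^{-1}\int\Re f(t)(t-z)^{-1}dt$. Take $z=x+i\eta/2$ and integrate the absolute value over $|x|\le3$ to get the second bound.
\end{proof}

\subsection{Variances within a factor of two}

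By \eqref{eq:sub}, $\mu_W$ depends on $\nu$ through the values of $s_\nu$ on $\omega(\C^+)$. The next lemma explains the three regimes. If $b<2a$, this region stays away from the convex hull of the support of $\nu$. If $b=2a$, it can approach that interval only at its endpoints.

\begin{lemma}\label{lem:rhombus}
Assume $b\le2a$, and let $\rho=\max\operatorname{supp}\nu$. There is $r\ge0$, depending only on $I$ and positive if $b<2a$, such that
\begin{equation}\label{eq:rhombus}
|\omega(z)-x|\ge(\rho-|x|+r)/11\qquad\text{for all }z\in\C^+\text{ and }x\in[-\rho,\rho].
\end{equation}
\end{lemma}

\begin{proof}
Put $h=\Im\omega$. It suffices to prove that $\rho+r\le|\Re\omega|+10h$, because $|\Re\omega|-|x|+10h\le11|\omega-x|$.

Let $\alpha=(b-a)/a\le1$, and write $-1/m_x=u_x+iv_x$. Since $0\le E\le a$, we have $0<v_x\le h+a\Im s\le2h$. By \eqref{eq:L2}, some $x_0$ satisfies $|m_{x_0}|\le a^{-1/2}$, so $|u_{x_0}|\ge\sqrt a-2h$. Replacing $z$ by $-\bar z$ if necessary, we may assume $u_{x_0}\ge0$. For every $x$,
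\[
|u_x-u_{x_0}|\le|(Em)_x-(Em)_{x_0}|\le(b-a)\av{|m|}\le\alpha\sqrt a .
\]
Hence $u_x\ge(1-\alpha)\sqrt a-2h$.

Set $t=u+5h$. Then $t\ge(1-\alpha)\sqrt a+3h$. Since $u\ge-2h$, we also have $t^2\ge u^2+5h^2\ge|m|^{-2}$. Consequently,
\[
1/t\le t|m|^2=-\Re m+5h|m|^2 .
\]
Using $u=\Re\omega+E\Re m$ and $E|m|^2\le\alpha$, we get
\[
t+E(1/t)\le\Re\omega+10h .
\]
Now let $\xi=(1-\alpha)^2\sqrt a/2$ and $g=1/(t-\xi)$. As $\xi/t\le(1-\alpha)/2$, the function $g$ is positive and bounded, and
\[
g-\frac1t=\frac{\xi}{t^2(1-\xi/t)}\le\frac{2\xi|m|^2}{1+\alpha}.
\]
It follows that
\[
1/g+Eg\le R:=\Re\omega+10h-r,\qquad\text{where }\ r=\xi\,\frac{1-\alpha}{1+\alpha}.
\]

Such a function $g$ forces $\rho\le R$. This is the easy half of Lehner's variational formula \cite{lehner}, and we recall the argument. We have $R>0$ and $g\ge(1+g\cdot Eg)/R$. By induction on $N$, this gives $g\ge\sum_{k\le N}\beta_kR^{-2k-1}$, where the $\beta_k$ are defined by \eqref{eq:moments} for the kernel $E$. Thus $\int x^{2k}d\nu\le\av gR^{2k+1}$ for all $k$, and $\rho\le R$.
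\end{proof}

\subsection{Perturbations of the equation}

The following is a quantitative form of the usual uniqueness argument for \eqref{eq:qve} in the hyperbolic metric. It requires no pointwise bound on $m$.

\begin{lemma}\label{lem:stab}
Let $S$ be the variance profile of a block model. Suppose a step function $g$ with values in $\C^+$ satisfies $-1/g=z+Sg+\xi$, where $\sup|\xi|\le\delta\le\eta/2$. Then $|g-m|\le(2\delta/\eta)\sqrt{\Im g\,\Im m}$ pointwise.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the maximum of $|g-m|/\sqrt{\Im g\,\Im m}$, and put $X=\sqrt{(S\Im g)(S\Im m)}$. Subtracting the two equations gives $g-m=gm\,(S(g-m)+\xi)$. By the Cauchy--Schwarz inequality, $|g-m|\le|gm|(\Lambda X+\delta)$. On the other hand, $\Im g\ge|g|^2(\eta/2+S\Im g)$ and \eqref{eq:im} give $\sqrt{\Im g\,\Im m}\ge|gm|(X+\eta/2)$. At a point where the maximum is attained, we conclude that $\Lambda(X+\eta/2)\le\Lambda X+\delta$.
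\end{proof}

\section{Fitting a model}
\label{sec:fitting}

A \emph{$d$-parameter model} is a family of graphons $W_\theta$, indexed by $\theta\in\Theta=[-1,1]^d$, such that $\theta\mapsto W_\theta$ is continuous in $L^1$. This includes block models with any number of blocks, in which both the probabilities and the proportions may vary. We write $\mu_\theta$, $F_\theta$ and $s_\theta$ for the objects attached to $W_\theta$. We measure errors by the mean absolute coordinate,
\[
\|\theta\|=\frac1d\sum_{j=1}^d|\theta_j| .
\]

The two estimators studied in \cite{source} are
\begin{equation}\label{eq:estimators}
\hat\theta_{\rm cdf}\in\argmin_{\theta\in\Theta}\|F^\G-F_\theta\|_1,\qquad
\hat\theta_{\rm ker}\in\argmin_{\theta\in\Theta}\|\phi_\sigma*\mu^\G-\phi_\sigma*\mu_\theta\|_1,
\end{equation}
where $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$ for a kernel $\phi$ and a bandwidth $\sigma$. Our statements hold for any choice of minimizer.

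The consistency proofs in \cite{source} use a single fact about the graph: its ESD is close to the limit. The following definition measures how far this fact can lead. A model is \emph{recoverable at accuracy $\varepsilon$} if some map $\Psi$ from CDFs to $\Theta$ satisfies
\[
\|\Psi(F)-\theta\|<1/2\qquad\text{for all $\theta$ and $F$ with }\|F-F_\theta\|_1\le\varepsilon .
\]
This is a weak requirement, since the constant guess $0$ has error at most $1$. We put no restriction on the form or the cost of $\Psi$. Let $N(\varepsilon)$ be the supremum of the $d$ for which some $d$-parameter model is recoverable at accuracy $\varepsilon$.

The size of the graph limits the available accuracy. By \eqref{eq:L2}, the density of $\mu_\theta$ is at most $1/(\pi\sqrt a)$. Since $F^\G$ takes values in $n^{-1}\mathbb Z$, every graph with $n$ vertices satisfies
\begin{equation}\label{eq:floor}
\|F^\G-F_\theta\|_1\ge\pi\sqrt a\int\operatorname{dist}(F_\theta,n^{-1}\mathbb Z)\,dF_\theta=\frac{\pi\sqrt a}{4n}.
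\end{equation}

\section{Limits of model fitting}
\label{sec:limits}

We first show that a few continuous summaries of a graphon nearly determine its spectral density. With suitable constants, put
\[
\varepsilon_k=\begin{cases}Ce^{-ck}&\text{if }b<2a,\\ Ce^{-c\sqrt k}&\text{if }b=2a,\\ Ck^{-2}&\text{if }b>2a.\end{cases}
\]

\begin{proposition}\label{prop:features}
For each $k\ge1$ there is a map $\Phi$ from graphons to $\R^k$, continuous in $L^1$, such that $\Phi(W)=\Phi(\tilde W)$ implies $\|F_W-F_{\tilde W}\|_1\le\varepsilon_k$.
\end{proposition}

\begin{proof}
A tilde marks the objects attached to $\tilde W$. Put $\Delta=F_W-F_{\tilde W}$. Since $\|\Delta\|_1\le2$, we may assume that $k$ is large.

\medskip\noindent\emph{Step 1: the bound $Ck^{-2}$.} Let $\Phi(W)$ list the moments of $\mu_W$ of orders $2,4,\dots,2k$. If $\Phi(W)=\Phi(\tilde W)$, then $\Delta$ is orthogonal to the polynomials of degree at most $2k$. It is also supported in $[-1,1]$ and bounded by $1$. Its Fourier transform $\widehat\Delta(t)=\int e^{-itx}\Delta(x)\,dx$ therefore satisfies
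\[
|\widehat\Delta(t)|\le2|t|^{2k+1}/(2k+1)!\le2^{1-k}\qquad\text{for }|t|\le k/2 .
\]
Let $u(x)=\Re(s-\tilde s)'(x+i\eta)$ with $\eta\le1$. Lemma~\ref{lem:bv} gives $\|u\|_1\le C$. From $(s-\tilde s)'(z)=-i\int_0^\infty t^2\widehat\Delta(t)e^{itz}dt$, we get
\[
\widehat u(t)=-i\pi\,t|t|\,e^{-\eta|t|}\widehat\Delta(t).
\]
Fix a smooth function $\chi$ equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. The function $\psi(t)=(1-\chi(t))/(t|t|)$ and its derivative belong to $L^2$, so $\psi$ is the Fourier transform of an integrable function. Now
\[
\widehat{K_\eta*\Delta}(t)=\chi(t/k)\,e^{-\eta|t|}\widehat\Delta(t)+\frac{i}{\pi k^2}\,\psi(t/k)\,\widehat u(t).
\]
The inverse transform of the first term is bounded by $Ck2^{-k}$. That of the second has $L^1$ norm at most $Ck^{-2}$. Integrating over $[-1,1]$ and letting $\eta\to0$ gives $\|\Delta\|_1\le Ck^{-2}$.

\medskip\noindent\emph{Step 2: from $\nu$ to $\mu_W$.} Let $0<\eta\le1/2$, and suppose that
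\begin{equation}\label{eq:transfer}
|s_\nu(\zeta)-s_{\tilde\nu}(\zeta)|\le\eta^3\qquad\text{for all }\zeta=\omega(z)\text{ with }\Im z=\eta .
\end{equation}
For such $z$, the point $\tilde z=\zeta-as_{\tilde\nu}(\zeta)$ satisfies $|\tilde z-z|\le\eta^3/4$, so $\Im\tilde z\ge\eta/2$. By \eqref{eq:sub}, $s(z)=s_\nu(\zeta)$ and $\tilde s(\tilde z)=s_{\tilde\nu}(\zeta)$. Hence
\[
|s(z)-\tilde s(z)|\le\eta^3+4\eta^{-2}|\tilde z-z|\le2\eta .
\]
By \eqref{eq:smooth}, condition \eqref{eq:transfer} thus implies $\|\Delta\|_1\le C\eta\log(1/\eta)$.

\medskip\noindent\emph{Step 3: the case $b<2a$.} Let $\Phi(W)$ list the moments of $\nu$ of orders $2,4,\dots,2k$, and suppose $\Phi(W)=\Phi(\tilde W)$. We may assume $\rho\ge\tilde\rho$, so that both $\nu$ and $\tilde\nu$ are supported in $[-\rho,\rho]$. By Lemma~\ref{lem:rhombus}, $\zeta=\omega(z)$ is at distance at least $r/11$ from this interval. Let $Q$ be the maximum of the quadratic polynomial $q(x)=|x-\zeta|^2$ on $[-\rho,\rho]$. Since $\rho\le1$, we have $q/Q\ge c$ there. The polynomial
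\[
(x-\bar\zeta)\,\frac{1-(1-q(x)/Q)^k}{q(x)}
\]
has degree $2k-1$, and it differs from $1/(x-\zeta)$ by at most $(11/r)(1-c)^k$ on $[-\rho,\rho]$. Its integrals under $\nu$ and $\tilde\nu$ coincide. So \eqref{eq:transfer} holds with $\eta=Ce^{-ck}$, and Step 2 applies.

\medskip\noindent\emph{Step 4: the case $b=2a$.} Here we use local moments on pieces that shrink geometrically towards the edge. Since $\rho$ is not a continuous function of $W$, we replace it by a regularized edge.

Let $N$ be a large integer and $\delta=2^{-N}$. Let $\tau$ be the least $t\ge0$ with $\int(|x|-t)_+d\nu\le\delta$. Then $\tau\le\rho$. The integral is continuous in $(t,\nu)$ and strictly decreasing in $t$ while it is positive, so $\tau$ is weakly continuous in $\nu$. Let $\lambda$ be the law of $(\tau-|x|)_+$ under $\nu$. For $\zeta=\omega(z)$ we have $\Im\zeta\ge\eta$, and the symmetry of $\nu$ gives
\begin{equation}\label{eq:clip}
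\Big|s_\nu(\zeta)-\int f\,d\lambda\Big|\le\frac\delta{\eta^2},\qquad
f(t)=\frac12\Big(\frac1{\tau-t-\zeta}+\frac1{t-\tau-\zeta}\Big).
\end{equation}

Put $t_j=1.01^j\delta$. Choose a continuous partition of unity $\chi_0,\chi_1,\dots$ on $[0,1]$, with at most $CN$ members, such that $\chi_0$ is supported in $[0,t_1]$ and $\chi_j$ in $[t_{j-1},t_{j+1}]$ for $j\ge1$. Let $\Phi(W)$ consist of $\tau$ and the numbers $\int\chi_j(t)t^i\,d\lambda(t)$ for all $j$ and $0\le i<N$. This map is continuous and has at most $CN^2$ coordinates.

By \eqref{eq:rhombus}, both poles of $f$ are at distance at least $t/11$ from any $t\in[0,\tau]$. Let $j\ge1$ and $t_{j-1}\le\tau$. Since $t_{j+1}-t_{j-1}\le t_{j-1}/22$, the Taylor polynomial of $f$ at $t_{j-1}$ of degree $N-1$ approximates $f$ within $2^{-N}/\eta$ on the support of $\chi_j$. On the support of $\chi_0$, the constant $f(0)$ approximates $f$ within $2\delta/\eta^2$. The remaining $\chi_j$ vanish on $[0,\tau]$. Thus $\int f\,d\lambda$ is within $2\delta/\eta^2$ of a linear combination of the coordinates of $\Phi(W)$, with coefficients that depend only on $\tau$ and $\zeta$.

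If $\Phi(W)=\Phi(\tilde W)$, then $\tilde\tau=\tau$. So the same approximation holds for $\tilde\lambda$, and \eqref{eq:clip} holds for $\tilde\nu$ at the same $\zeta$. This gives $|s_\nu(\zeta)-s_{\tilde\nu}(\zeta)|\le6\delta/\eta^2$, which is \eqref{eq:transfer} for $\eta=(6\delta)^{1/5}$. Take $N=\lfloor c\sqrt k\rfloor$, pad $\Phi$ with zeros, and apply Step 2.
\end{proof}

\begin{theorem}\label{th:twins}
In every $d$-parameter model with $d\ge2$, there is a parameter $\theta$ with at least $d/2$ coordinates equal to $\pm1$ such that
\[
\|F_\theta-F_{-\theta}\|_1\le\varepsilon_{\lfloor d/2\rfloor}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor d/2\rfloor$, and let $X$ be the set of points of $\Theta$ with at least $d-k$ coordinates equal to $\pm1$. This is the $k$-skeleton of a contractible cell complex, so it is $(k-1)$-connected. For $j<k$, a continuous odd map from the sphere $\mathbb S^j$ to $X$ therefore extends to a hemisphere of $\mathbb S^{j+1}$, and then by oddness to all of $\mathbb S^{j+1}$. Starting from two opposite vertices, we obtain a continuous odd map $\vartheta:\mathbb S^k\to X$.

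The Borsuk--Ulam theorem \cite{matousek} says that a continuous map from $\mathbb S^k$ to $\R^k$ takes the same value at two antipodal points. Apply it to $v\mapsto\Phi(W_{\vartheta(v)})$ and use Proposition~\ref{prop:features}.
\end{proof}

The parameters $\theta$ and $-\theta$ are at distance at least $1$. Yet, for \emph{every} input graph, the first criterion in \eqref{eq:estimators} takes values at $\theta$ and $-\theta$ that differ by at most $\varepsilon_{\lfloor d/2\rfloor}$. For a smooth kernel, the values of the second criterion differ by at most $\sigma^{-1}\|\phi'\|_1\varepsilon_{\lfloor d/2\rfloor}$.

\section{Block models attaining the limits}
\label{sec:blocks}

\begin{theorem}\label{th:sharp}
For every $d\ge1$ there is a $d$-parameter block model, with at most $5d+1$ blocks of fixed sizes, such that for all $\theta,\theta'\in\Theta$,
\[
\|F_\theta-F_{\theta'}\|_1\ge r_d\|\theta-\theta'\|,\qquad
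r_d=\begin{cases}e^{-Cd}&\text{if }b<2a,\\ e^{-C\sqrt d}&\text{if }b=2a,\\ cd^{-2}&\text{if }b>2a.\end{cases}
\]
\end{theorem}

The theorem follows from Propositions~\ref{prop:small} and \ref{prop:large} below. Together with Theorem~\ref{th:twins}, it determines the order of $N(\varepsilon)$.

\begin{corollary}\label{cor:capacity}
For all sufficiently small $\varepsilon$,
\[
N(\varepsilon)\asymp\begin{cases}\log(1/\varepsilon)&\text{if }b<2a,\\ \log^2(1/\varepsilon)&\text{if }b=2a,\\ \varepsilon^{-1/2}&\text{if }b>2a.\end{cases}
\]
\end{corollary}

\begin{proof}
Suppose $\varepsilon_{\lfloor d/2\rfloor}\le\varepsilon$, and take $\theta$ from Theorem~\ref{th:twins}. Recoverability would put $\Psi(F_\theta)$ at distance less than $1/2$ from both $\theta$ and $-\theta$, which is impossible. Conversely, in the model of Theorem~\ref{th:sharp}, minimizing $\|F-F_\theta\|_1$ gives an error of at most $2\varepsilon/r_d$. That model is thus recoverable when $\varepsilon<r_d/4$.
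\end{proof}

\subsection{One large block and many small ones}

We take $M$ small blocks, each of proportion $w$, and a large block, numbered $0$, of proportion $w_0=1-Mw\ge1/2$. The variance between block $0$ and block $l\ge1$ is $a+e_l$, where $0\le e_l\le b-a$. All other variances equal $a$. We convert variances into probabilities by a fixed continuous right inverse $[a,b]\to I$ of $p\mapsto p(1-p)$. The resulting matrix of probabilities has rank at most $3$.

Equation \eqref{eq:qve} becomes
\begin{equation}\label{eq:star}
-1/m_0=\omega+w\sum_{l=1}^Me_lm_l,\qquad-1/m_l=\omega+w_0e_lm_0 .
\end{equation}
By \eqref{eq:L2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:apriori}
|m_0|\le C,\qquad w\sum_{l=1}^M|m_l|\le C\sqrt{Mw}.
\end{equation}
Define $y=-\omega/(w_0m_0)$. We claim that
\begin{equation}\label{eq:derivative}
w_0m_0m_l=\frac1{y-e_l},\qquad\frac{\partial s}{\partial e_l}=w\,\frac{\partial}{\partial z}\,\frac1{y-e_l}.
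\end{equation}
The first identity is the second equation in \eqref{eq:star}. For the other, consider the operator $B=m^{-2}-S$ on functions that are constant on blocks. It is invertible, because by \eqref{eq:im} the operator $m^2S$ is a strict contraction for the norm $\max|f|/\Im m$. So $m$ is differentiable in $e_l$. With a dot for this derivative, $B\dot m=\dot Sm$ and $Bm'=1$. Since $B$ is symmetric for the bilinear form $\av{fg}$, we get $\dot s=\av{m'\,\dot Sm}=ww_0(m_0m_l)'$, as claimed.

We will compare the model with the semicircle law of variance $a$. For $z\notin[-2\sqrt a,2\sqrt a]$, let $\omega_0(z)$ be the root of $\omega_0+a/\omega_0=z$ with $|\omega_0|>\sqrt a$, and put $y_0=\omega_0^2$. The Stieltjes transform of that law is $-1/\omega_0$.

\subsection{The logarithmic regimes}

Fix $\gamma_0\in(0,1]$ with $a\tanh\gamma_0<b-a$. We take either $\gamma=\gamma_0/d$ or, provided $b\ge2a$, $\gamma=d^{-1/2}$. Put $D=1/\gamma+d\gamma$, which has order $d$ in the first case and $\sqrt d$ in the second. Let $\xi=e^{-C_1D}$, and choose
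\[
M=d,\qquad e_l=e_l^0+\xi\theta_l,\qquad e_l^0=a\tanh(l\gamma),\qquad\xi^6/2\le dw\le\xi^6 .
\]
For $\gamma=d^{-1/2}$, the points $e_l^0$ cluster at $a$ in the manner of Newman's nodes for rational approximation \cite{newman}.

\begin{proposition}\label{prop:small}
If $C_1=C_1(I)$ is large enough, then $0\le e_l\le b-a$ and
\[
\|F_\theta-F_{\theta'}\|_1\ge e^{-CD}\max_l|\theta_l-\theta'_l| .
\]
\end{proposition}

\begin{proof}
Constants do not depend on $C_1$ until the last sentence. We have $e_l^0\ge a\gamma/2$ and $a-e_l^0\ge ae^{-2D}$. With the choice of $\gamma$, this gives the first assertion. Note also that $d\le e^D$.

Put $\delta_l=\theta_l-\theta_l'$ and $g(y)=\sum_l\delta_l/(y-e_l^0)$. The Blaschke product
\[
B_l(y)=\prod_{j\ne l}\frac{a(y-e_j^0)}{a^2-e_j^0y}
\]
is analytic for $|y|\le a$ and has modulus $1$ on $|y|=a$. Moreover,
\[
|B_l(e_l^0)|=\prod_{j\ne l}\tanh(|j-l|\gamma)\ge\exp\Big(-\frac2\gamma\int_0^\infty\log\coth t\,dt\Big)\ge e^{-CD}.
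\]
The residue theorem gives $\oint_{|y|=a}gB_l\,dy=2\pi i\,\delta_lB_l(e_l^0)$. Hence some $y_*$ with $|y_*|=a$ satisfies
\begin{equation}\label{eq:blaschke}
|g(y_*)|\ge e^{-CD}\max_l|\delta_l| .
\end{equation}

The boundary values of $y_0$ on $[-2\sqrt a,2\sqrt a]$, taken from $\C^+$, cover the circle $|y|=a$. Choose $x$ with $y_0(x+i0)=y_*$, and put $z=x+i\xi^2$. Since $y_0$ is $1/2$-H\"older on bounded parts of $\C^+$, we have $y_0(z)=y_*+O(\xi)$. By \eqref{eq:apriori}, for every value of the parameter,
\[
s=m_0+O(\xi^3),\qquad-1/m_0=z+am_0+O(\xi^3).
\]
Lemma~\ref{lem:stab} for the constant kernel $a$ gives $m_0=-1/\omega_0+O(\xi)$. Therefore $\omega=\omega_0+O(\xi)$ and $y=y_*+O(\xi)$, so that
\[
\frac1{y-e_l}=\frac1{y_*-e_l^0}+O(\xi e^{4D}).
\]

Integrate \eqref{eq:derivative} along the segment $\theta'+t(\theta-\theta')$, $0\le t\le1$. In view of \eqref{eq:parts}, taking the antiderivatives in $z$ that vanish at $i\infty$ gives
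\[
\int\frac{F_\theta(v)-F_{\theta'}(v)}{v-z}\,dv=w\xi\sum_l\delta_l\int_0^1\frac{dt}{y-e_l}
=w\xi\Big(g(y_*)+O\big(\xi e^{5D}\max_l|\delta_l|\big)\Big).
\]
The left-hand side has modulus at most $\xi^{-2}\|F_\theta-F_{\theta'}\|_1$. For large $C_1$, the error term is at most half of the lower bound \eqref{eq:blaschke}. Since $w\xi^3\ge e^{-CD}$ once $C_1$ is fixed, the result follows.
\end{proof}

\subsection{The polynomial regime}

Assume $b>2a$. A small block with $e_l>a$ creates a narrow peak of the density outside the semicircle, near
\[
X(e_l)=\sqrt{e_l}+a/\sqrt{e_l}.
\]
We store one parameter in the position of each peak. The function $X$ is increasing on $(a,\infty)$, and $y_0(X(e))=e$.

Let $q=(b-2a)/7$ and $M=5d$. Divide $[a+q,a+6q]$ into $M$ cells of length $q/d$, with midpoints $e_1^0<\dots<e_M^0$. Call $l$ \emph{active} if $2d<l\le3d$. For a small constant $\kappa>0$, choose
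\[
\sigma=\kappa/d,\qquad\kappa\sigma^2/2\le w\le\kappa\sigma^2,\qquad
e_l=\begin{cases}e_l^0+\kappa\sigma\theta_{l-2d}&\text{if $l$ is active,}\\ e_l^0&\text{otherwise.}\end{cases}
\]
For small $\kappa$, each $e_l$ stays in its cell. Also $Mw\le5\kappa^2\sigma$. The inactive blocks only serve to avoid a logarithmic loss.

Let $J=X([a+2q,a+5q])$ and $J^*=J\cup(-J)$. Fix a closed rectangle $U\subset\C$ that contains $J$ in its interior. We take it so small that $\omega_0$ is analytic near $U$ and, on $U$,
\[
|\omega_0|\ge(1+c)\sqrt a,\quad\Re\omega_0\ge c,\quad a+\tfrac32q\le\Re y_0\le a+\tfrac{11}2q,\quad|y_0(z)-y_0(z')|\asymp|z-z'| .
\]
In this subsection, the constants $c$ and $C$ do not depend on $\kappa$.

\begin{lemma}\label{lem:window}
If $\kappa$ is small enough, the following hold for all $d$ and $\theta$.
\begin{enumerate}
\item[(i)] If $z\in U$ and $\Im z\ge\sigma/2$, then $|\omega-\omega_0|+|y-y_0|\le C\kappa\sigma$.
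\item[(ii)] If $x\in[-3,3]\setminus J^*$ and $l$ is active, then $|m_l(x+i\sigma)|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=w\sum_le_l/(y-e_l)=w_0m_0w\sum_le_lm_l$. By \eqref{eq:apriori}, $|T|\le C\kappa$ on $\C^+$. Equations \eqref{eq:star} give $w_0\omega m_0=-w_0-T$ and $\omega m_l=-1-e_l/(y-e_l)$. Summing over the blocks gives $\omega s=-1-2T$. Using \eqref{eq:L2}, we obtain
\begin{equation}\label{eq:scalar}
z=\omega+\frac{a(1+2T)}\omega,\qquad y=\frac{\omega^2}{w_0+T},\qquad|\omega|\ge\sqrt a\,|1+2T| .
\end{equation}

(i) The first identity can be written $(\omega-\omega_0)(\omega-a/\omega_0)=-2aT$. On $U$, the lower bound on $|\omega|$ shows that the second factor has modulus at least $c$. Hence
\begin{equation}\label{eq:byT}
|\omega-\omega_0|+|y-y_0|\le C(|T|+Mw).
\end{equation}
In particular, both $\omega$ and $-1/m_0=w_0\omega/(w_0+T)$ equal $\omega_0+O(\kappa)$, so their real parts are at least $c$. Their imaginary parts are at least $\Im z$, and their product is $w_0y$. Thus $\Im y\ge c\sigma$. Also $\Re y$ is at distance at least $q/4$ from $a+q$ and from $a+6q$.

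We now improve the bound on $T$. Comparing each term with the average over its cell gives
\[
\Big|\sum_l\frac1{y-e_l}-\frac dq\int_{a+q}^{a+6q}\frac{de}{y-e}\Big|\le\int_\R\frac{de}{|y-e|^2}\le\frac C\sigma .
\]
The integral on the left is bounded, since $y$ is bounded and stays away from its endpoints. As $T=w(-M+y\sum_l(y-e_l)^{-1})$, we get $|T|\le Cw(d+1/\sigma)\le C\kappa\sigma$. Inserting this in \eqref{eq:byT} proves (i).

(ii) Here $|\omega|\asymp1$ and $-1/m_l=\omega-e_l(w_0+T)/\omega$. Therefore $1/|m_l|\ge c|\omega^2-e_l|-C\kappa$. By \eqref{eq:scalar}, the point $z=x+i\sigma$ lies within $C(|\omega^2-e_l|+\kappa)$ of $X(e_l)$ or of $-X(e_l)$. For active $l$ we have $e_l\in[a+3q,a+4q]$, so both points are at distance at least $c$ from $\R\setminus J^*$. Hence $|\omega^2-e_l|\ge c$ for small $\kappa$, which proves (ii).
\end{proof}

\begin{proposition}\label{prop:large}
Put $f_\theta(x)=\Im s_\theta(x+i\sigma)$. If $\kappa=\kappa(I)$ is small enough, then for all $\theta,\theta'$,
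\begin{equation}\label{eq:inout}
\int_{J^*}|f_\theta-f_{\theta'}|-\int_{\R\setminus J^*}|f_\theta-f_{\theta'}|\ge\frac{c\kappa^4}d\,\|\theta-\theta'\| .
\end{equation}
Consequently, $\|F_\theta-F_{\theta'}\|_1\ge c\kappa^5d^{-2}\|\theta-\theta'\|$.
\end{proposition}

\begin{proof}
All sums run over active $l$. Put $\delta_l=\theta_{l-2d}-\theta'_{l-2d}$. Integrating \eqref{eq:derivative} along the segment from $\theta'$ to $\theta$ gives
\begin{equation}\label{eq:segment}
s_\theta(z)-s_{\theta'}(z)=w\kappa\sigma\sum_l\delta_l\int_0^1\frac\partial{\partial z}\frac1{y-e_l}\,dt .
\end{equation}

First let $z=x+i\sigma$ with $x\in J$. Put $x_l=X(e_l^0)$ and $\alpha_l=1/y_0'(x_l)\asymp1$. Lemma~\ref{lem:window}(i) and Cauchy's estimate on a disc of radius $\sigma/2$ give $y'=y_0'+O(\kappa)$. Since $|y_0(z)-e_l^0|\asymp|z-x_l|\ge\sigma$, we also have $y-e_l=(1+O(\kappa))(y_0-e_l^0)$. Finally, the function $(y_0(z)-e_l^0)^{-1}-\alpha_l(z-x_l)^{-1}$ is analytic and bounded by $C$ on $U$, so its derivative at our point $z$ is $O(1)$. Together, these facts give
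\[
\frac\partial{\partial z}\frac1{y-e_l}=-\frac{\alpha_l}{(z-x_l)^2}+O\Big(1+\frac\kappa{|z-x_l|^2}\Big).
\]
The error term has integral at most $C(1+\kappa/\sigma)$ over $J$. Choose disjoint intervals $J_l\subset J$ of length $c/d$, centered at the points $x_l$. Then
\[
\int_\R\Big|\Im\frac1{(z-x_l)^2}\Big|\,dx=\frac2\sigma,\qquad\int_{\R\setminus J_l}\frac{dx}{|z-x_l|^2}\le Cd .
\]
On each $J_l$, keep the $l$-th main term of \eqref{eq:segment} and subtract the absolute values of all other terms. Since $d\sigma=\kappa$, we obtain, for small $\kappa$,
\begin{equation}\label{eq:inside}
\int_J|f_\theta-f_{\theta'}|\ge w\kappa\sigma\sum_l|\delta_l|\Big(\frac c\sigma-Cd-\frac{C\kappa}\sigma\Big)\ge cw\kappa\sum_l|\delta_l| .
\end{equation}

Next let $x\notin J^*$. Each $m_j$ is a Stieltjes transform evaluated at $\omega(z)$. By \eqref{eq:im},
\[
|m_j'|\le|\omega'|\,\Im m_j/\Im\omega\le(b/a)\,|m_j|^2|\omega'| .
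\]
For $|x|\le3$, Lemma~\ref{lem:window}(ii) and \eqref{eq:apriori} thus give $|(m_0m_l)'|\le C(1+|s'|)$. For $|x|>3$, we have $|(m_0m_l)'|\le C|x|^{-3}$. By \eqref{eq:derivative}, \eqref{eq:segment} and Lemma~\ref{lem:bv},
\[
\int_{\R\setminus J^*}|f_\theta-f_{\theta'}|\le Cw\kappa\sigma\log(2/\sigma)\sum_l|\delta_l| .
\]
As $\sigma\le\kappa$, this is at most half of the lower bound in \eqref{eq:inside} when $\kappa$ is small. Since $\sum_l|\delta_l|=d\|\theta-\theta'\|$ and $w\ge\kappa^3/(2d^2)$, we obtain \eqref{eq:inout}. The last assertion follows from $\|f_\theta-f_{\theta'}\|_1\le(\pi/\sigma)\|F_\theta-F_{\theta'}\|_1$, which is a consequence of \eqref{eq:parts}.
\end{proof}

From now on $\kappa$ is fixed, and we absorb it into the constants.

\section{Convergence properties}
\label{sec:convergence}

We now return to finite graphs. Let $\G$ be drawn from a block model $W$ on $n$ vertices. Let $\mathbf P$ be the $n\times n$ matrix of block probabilities, diagonal included. Put $\mathbf H=(\mathbf A-\mathbf P)/\sqrt n$, and let $F_H$ and $s_H$ be the CDF and the Stieltjes transform of its eigenvalue distribution. Throughout this section, $n$ is large in terms of $I$.

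The next lemma follows the standard Schur complement approach to local laws \cite{erdosyau}. We give a proof because the estimate must be uniform over models in which $m$ need not be bounded.

\begin{lemma}\label{lem:local}
Fix $z$ with $\eta\ge n^{-1/2}$, and put
\[
\delta=\frac{C_2\log n}{\sqrt n}\Big(1+\sqrt{\Im s_H(z)/\eta}\Big),
\]
where $C_2$ is a large absolute constant. With probability at least $1-n^{-10}$, the inequality $\delta\le\eta/4$ implies
\[
\Im s_H\le2\Im s\qquad\text{and}\qquad|s_H-s|\le3\delta\,\Im s/\eta .
\]
\end{lemma}

\begin{proof}
Let $Q=(\mathbf H-z)^{-1}$. Let $Q^{(i)}$ be the resolvent of $\mathbf H$ with row and column $i$ removed, padded with zeros. Then
\[
-1/Q_{ii}=z-\mathbf H_{ii}+\sum_{j,k\ne i}\mathbf H_{ij}Q^{(i)}_{jk}\mathbf H_{ki},\qquad
\sum_j|Q_{jj}-Q^{(i)}_{jj}|=\sum_j\frac{|Q_{ij}|^2}{|Q_{ii}|}\le\frac1\eta .
\]
The Frobenius norm of $Q^{(i)}$ thus satisfies $\|Q^{(i)}\|_F^2=\eta^{-1}\Im\operatorname{tr}Q^{(i)}\le n\Im s_H/\eta+\eta^{-2}$.

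The variables $\sqrt n\,\mathbf H_{ij}$, $j\ne i$, are independent, centered, bounded by $1$ and independent of $Q^{(i)}$. Denote their variances by $S_{ij}$. By the Hanson--Wright inequality \cite[Theorem 6.2.1]{vershynin}, a quadratic form with matrix $B$ in such variables deviates from its mean by more than $C\|B\|_F\log n$ with probability at most $n^{-11}$. Hence, with probability at least $1-n^{-10}$,
\[
\Big|\frac1{Q_{ii}}+z+\frac1n\sum_jS_{ij}Q_{jj}\Big|\le\frac1{\sqrt n}+\frac1{n\eta}+\frac{C\log n}n\|Q^{(i)}\|_F\le\delta\qquad\text{for all }i .
\]
If $\delta\le\eta/4$, Lemma~\ref{lem:stab} and the Cauchy--Schwarz inequality give $|s_H-s|\le(2\delta/\eta)\sqrt{\Im s_H\,\Im s}$. Since $2\delta/\eta\le1/2$, this implies $\Im s_H\le2\Im s$, and then the second bound.
\end{proof}

\begin{lemma}\label{lem:rate}
If $\mathbf P$ has rank at most $\sqrt n$, then $\|F^\G-F_W\|_1\le n^{-1/7}$ with probability at least $1-1/n$.
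\end{lemma}

\begin{proof}
The operator norm of $\mathbf H$ is at most an absolute constant $L\ge1$ with probability at least $1-4e^{-n}$ \cite[Corollary 4.4.8]{vershynin}. Take $\eta=n^{-1/6}$. Since $\Im s_H\le1/\eta$, we have $\delta\le Cn^{-1/3}\log n$ in Lemma~\ref{lem:local}, and so $|s_H-s|\le Cn^{-1/6}\log n$. Apply this at $z=x+i\eta$ for $x$ in a grid of mesh $n^{-2}$ in $[-2L,2L]$. Both transforms are $\eta^{-2}$-Lipschitz, so \eqref{eq:smooth} gives $\|F_H-F_W\|_1\le Cn^{-1/6}\log n$.

By Lidskii's inequality \cite{bhatia}, the $\ell_1$ distance between the ordered spectra of two symmetric matrices is at most the trace norm of their difference. Hence
\[
\|F^\G-F_H\|_1\le n^{-3/2}\sqrt{\operatorname{rank}\mathbf P}\,\|\mathbf P\|_F\le n^{-1/4}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:graphs}
Let $n$ be sufficiently large. In each of the following cases there is a $d$-parameter block model on $n$ vertices such that, for every true parameter $\theta\in\Theta$, the stated bound holds with probability at least $1-1/n$.
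\begin{enumerate}
\item[(i)] If $d\le c\log n$, or if $b\ge2a$ and $d\le c\log^2n$, then $\|\hat\theta_{\rm cdf}-\theta\|\le n^{-1/8}$.
\item[(ii)] If $b>2a$ and $d\le\sqrt n/\log^2n$, then the estimator with the Cauchy kernel and bandwidth $\sigma=\kappa/d$ satisfies $\|\hat\theta_{\rm ker}-\theta\|\le Cd\log n/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use the model of Proposition~\ref{prop:small}. For small $c$, we can choose $\gamma$ so that $D$ is at most a small multiple of $\log n$. Then $n\xi^6/d\ge1$, so we can take $w$ with $nw$ an integer. On the event of Lemma~\ref{lem:rate}, the minimizing property gives $\|F_{\hat\theta_{\rm cdf}}-F_\theta\|_1\le2n^{-1/7}$. Hence $\|\hat\theta_{\rm cdf}-\theta\|\le2e^{CD}n^{-1/7}\le n^{-1/8}$.

(ii) Use the model of Proposition~\ref{prop:large}. Since $\sigma\ge\kappa n^{-1/2}\log^2n$, we can again take $nw$ to be an integer. There is $C_3\ge1$ such that
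\begin{equation}\label{eq:thin}
\Im s_\theta(x+i\eta)\le C_3\eta\qquad\text{for }x\in J^*\text{ and }\eta\ge\sigma .
\end{equation}
To see this, assume $x\in J$ by symmetry. If $x+i\eta\in U$, use $a\Im s_\theta\le\Im\omega$, Lemma~\ref{lem:window}(i), and the fact that $\omega_0$ is real on $J$. Otherwise $\eta\ge c$, and \eqref{eq:L2} applies.

Apply Lemma~\ref{lem:local} at the points $x+i\eta$, where $x$ runs over a grid of mesh $n^{-2}$ in $J^*$ and $\eta$ over the values $2^j\sigma<2$, $j\ge0$. All its conclusions hold together with probability at least $1-1/n$. On this event, we show by downward induction on $j$ that $\Im s_H(x+i\eta)\le2C_3\eta$. At the top level $\eta\ge1$, and the claim is trivial. Suppose it holds at height $2\eta$. Since $\eta\Im s_H(x+i\eta)$ is nondecreasing in $\eta$, we have $\Im s_H(x+i\eta)\le8C_3\eta$. Thus $\delta\le Cn^{-1/2}\log n\le\eta/4$. Lemma~\ref{lem:local} and \eqref{eq:thin} now give the claim at height $\eta$, together with
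\[
|s_H(x+i\eta)-s_\theta(x+i\eta)|\le Cn^{-1/2}\log n .
\]
At $\eta=\sigma$, this bound extends from the grid to all of $J^*$, because both transforms are $n$-Lipschitz there.

Since $\mathbf P$ has rank at most $3$, interlacing gives $\sup|F^\G-F_H|\le3/n$. By \eqref{eq:parts}, the two Stieltjes transforms differ by at most $3\pi/(n\sigma)$ at height $\sigma$. So the function $f^\G=\pi K_\sigma*\mu^\G$ satisfies
\begin{equation}\label{eq:noise}
\int_{J^*}|f^\G-f_\theta|\le Cn^{-1/2}\log n .
\end{equation}

No control of the error outside $J^*$ is needed. Write $\hat\theta=\hat\theta_{\rm ker}$. The triangle inequality, applied separately on $J^*$ and on its complement, gives
\[
0\ge\|f^\G-f_{\hat\theta}\|_1-\|f^\G-f_\theta\|_1\ge\int_{J^*}|f_{\hat\theta}-f_\theta|-\int_{\R\setminus J^*}|f_{\hat\theta}-f_\theta|-2\int_{J^*}|f^\G-f_\theta| .
\]
The result follows from \eqref{eq:inout} and \eqref{eq:noise}.
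\end{proof}

In the logarithmic regimes, Theorem~\ref{th:twins} also gives a lower bound on finite graphs, for estimators that tolerate polynomially small changes of the ESD.

\begin{corollary}\label{cor:stable}
Consider a $d$-parameter block model on $n$ vertices with at most $\sqrt n$ blocks. Assume that $b<2a$ and $d\ge C\log n$, or that $b=2a$ and $d\ge C\log^2n$. Let $\Psi$ satisfy $\|\Psi(F)-\Psi(\tilde F)\|\le1/3$ whenever $\|F-\tilde F\|_1\le3n^{-1/7}$. Then, for some true parameter $\theta$, we have $\|\Psi(F^\G)-\theta\|\ge1/3$ with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:twins} gives $\theta$ with $\|2\theta\|\ge1$ and $\|F_\theta-F_{-\theta}\|_1\le n^{-1/7}$. Suppose the conclusion fails for both $\theta$ and $-\theta$. By Lemma~\ref{lem:rate}, each of them then has a graph whose CDF is within $n^{-1/7}$ of the limit and on which $\Psi$ errs by less than $1/3$. These two CDFs are within $3n^{-1/7}$ of each other. Hence $\|2\theta\|<1$, a contradiction.
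\end{proof}

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:summary} summarizes the results. The third column is $N(\varepsilon)$ at the accuracy in \eqref{eq:floor}, which no graph with $n$ vertices can improve. The last column comes from Theorem~\ref{th:graphs}.

\begin{table}[ht]
\centering
\caption{Orders of the number of parameters in the three regimes.}
\label{tab:summary}
\medskip
\begin{tabular}{cccc}
Variance ratio & $N(\varepsilon)$ & $N(\varepsilon)$ for $\varepsilon\asymp1/n$ & Attained by \eqref{eq:estimators}\\
\hline
$1<b/a<2$ & $\log(1/\varepsilon)$ & $\log n$ & $\log n$\\
$b/a=2$ & $\log^2(1/\varepsilon)$ & $\log^2n$ & $\log^2n$\\
$b/a>2$ & $\varepsilon^{-1/2}$ & $\sqrt n$ & $\sqrt n/\log^2n$\\
\hline
\end{tabular}
\end{table}

The obstruction does not come from a lack of injectivity. The models of Theorem~\ref{th:sharp} are injective, and Theorem~\ref{th:twins} applies to them too. In the first two regimes, it also survives any polynomial gain in accuracy. For instance, take $M$ blocks whose $M(M-1)/2$ between-block probabilities vary freely in intervals inside $[0.15,0.5]$. Recovery at accuracy $n^{-A}$, for any fixed $A>0$, requires $M=O(\sqrt{\log n})$.

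The lower bounds have a definite scope. They are worst-case statements over the parameter, and they concern the information in the limiting spectral density. They do not restrict methods that use the whole graph, which can handle many more blocks \cite{gao}. Nor do they restrict methods that exploit the exact values of the eigenvalues, including the few large ones that disappear in the limit. For the criteria \eqref{eq:estimators}, we prove that two distant parameters receive almost equal values. We do not claim that their exact minimizers, computed with infinite precision, must be inconsistent.

Two questions remain open. In the third regime, a logarithmic gap separates the last two columns of the table, and our proof uses the Cauchy kernel rather than the Gaussian kernel of the experiments in \cite{source}. Also, we assumed that the edge variances are bounded away from zero, so sparse models require a separate analysis.

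\section{Conclusions}
\label{sec:conclusions}

For dense graphs with connection probabilities in a fixed compact subinterval of $(0,1)$, we determined the order of the largest number of parameters that can be recovered from an approximation of the limiting spectral distribution. It jumps from logarithmic to polynomial when the ratio of edge variances crosses $2$, with a squared logarithm exactly at the threshold. In suitable block models, the $\ell_1$ estimators of de Siqueira Santos, Fujita and Matias reach the orders allowed by accuracy $1/n$, up to a factor $\log^2n$ in the polynomial case.

\end{document}
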